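\documentclass[12pt]{article}
\usepackage[vmargin=1.1in,hmargin=1.2in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}

\title{\bfseries A direct proof of post-detection coverage\\ for sequential changepoint localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saha and Ramdas constructed a confidence set for a changepoint that can be reported after any sequential detector raises an alarm. Their main theorem says that the set has coverage at least $1-\alpha$, given that the alarm is not false. We prove this theorem in its full generality by taking the expectation of one pointwise inequality. The proof needs no preliminary lemma and quotes no result. Their universal threshold and their extension to composite pre-change classes follow by substitution. The same construction also gives the exact worst-case coverage, $(1-\alpha/2)(1-\alpha p/2)$, where $p$ is the probability of reaching the changepoint without a false alarm.
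\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent observations in a measurable space $\mathcal X$, revealed one at a time. At an unknown time $T\in\N$ their distribution changes:
\begin{equation}\label{eq:model}
X_1,\dots,X_{T-1}\sim F_0 \quad\text{and}\quad X_T,X_{T+1},\dots\sim F_1,
\end{equation}
where $F_0$ and $F_1$ belong to given classes $\mathcal P_0$ and $\mathcal P_1$. A detection algorithm monitors the stream and raises an alarm at a stopping time $\tau\in\N\cup\{\infty\}$. One then wants a set $\cC\subseteq\{1,\dots,\tau\}$ of plausible values of $T$. Such a set cannot contain $T$ after a false alarm, so the target is conditional coverage:
\begin{equation}\label{eq:goal}
\P_{F_0,T,F_1}(T\in\cC\mid\tau\ge T)\ge1-\alpha .
\end{equation}

The main theorem of Saha and Ramdas \cite[Theorem 2]{SR25} achieves \eqref{eq:goal} in finite samples when $F_0$ is known, whatever the detector, the observation space and the class $\mathcal P_1$. Their method starts two e-processes at each candidate time, one reading the data forward and one backward. It discards the candidate if either process reaches a randomized threshold.

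The purpose of this note is to give a more direct proof of that theorem. If the true changepoint is discarded, one of its two processes has reached the threshold. The indicator of this error is therefore at most the sum of the two values at first crossing, divided by the threshold. Each value has mean at most one by the definition of an e-process, and the theorem follows.

\subsection{Related work}

\textbf{Post-detection confidence sets.}
Ding \cite{Ding} and Wu \cite{Wu} obtained asymptotic versions of \eqref{eq:goal} for the CUSUM procedure in exponential families. The finite-sample result for arbitrary detectors is due to \cite{SR25}, and the set studied here is theirs, unchanged. A sequel \cite{SR26} treats the distribution-free problem with conformal martingales, by establishing two one-sided coverage theorems and intersecting the resulting sets. It already allows negatively biased estimators in the threshold, and dependence between the two segments of the data. We know of no published simplification of the proof in \cite{SR25}.

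\textbf{The existing proof.}
That proof has three layers. It quotes Ville's inequality for e-processes. It applies the inequality twice to bound the level of a test of each candidate time \cite[Theorem 1]{SR25}. It then splits the acceptance event of this test according to whether a false alarm occurred, and solves the resulting inequality for the conditional coverage. Table~\ref{tab:comparison} sets this beside the argument given here.

\begin{table}[ht]
\centering
\caption{The existing proof and the direct proof}
\label{tab:comparison}
\small
\begin{tabular}{@{}lll@{}}
\toprule
 & Proof in \cite{SR25} & This note\\
\midrule
Results quoted & Ville's inequality (twice) & None\\
Level of the test & Proved first, then used & A special case, not used\\
Event estimated & Acceptance by the test & The error itself\\
False alarms & Split off, bounded, cancelled & Never enter the estimate\\
\bottomrule
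\end{tabular}
\end{table}

\textbf{Origin of the ingredients.}
Stopping a process at its first crossing is Ville's idea \cite{Ville}, and is how his inequality is usually proved; see \cite[Lemma 1]{Howard}. Adding e-values, which here does the work of a union bound, is studied by Vovk and Wang \cite{VW}. Bounding an error indicator by an e-value is standard, and is applied to post-selection inference by Xu, Wang and Ramdas \cite{XWR}. Averaging over an independent random level appears in Ignatiadis, Wang and Ramdas \cite{IWR}. The factorization in Section~\ref{sec:sharp} is classical for offline likelihood ratios \cite{Hinkley,Siegmund}. We claim none of these devices, and the original proof is itself elementary. The simplification comes from applying them directly to the error event, which merges the three layers into one step.

\subsection{Contributions and paper outline}

\begin{itemize}
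\item We give a one-paragraph, self-contained proof of conditional coverage (Theorem~\ref{thm:main}). The statement contains Theorems 1, 2 and 4 of \cite{SR25}, and their result for detectors with a bounded false alarm probability.
\item We determine the exact worst-case coverage of the same set (Theorem~\ref{thm:sharp}). This yields a finite-sample guarantee for a Monte Carlo threshold that is justified only asymptotically in \cite{SR25} (Corollary~\ref{cor:addone}).
\end{itemize}

Section~\ref{sec:prelim} recalls the construction. Section~\ref{sec:main} presents the coverage theorem, Section~\ref{sec:sharp} sharpens it, and Section~\ref{sec:conc} concludes. The proofs are in the Supplementary Material. The proof of Theorem~\ref{thm:main} relies only on the definitions in Section~\ref{sec:prelim}.

\section{Some preliminaries}
\label{sec:prelim}

\textbf{Notation.}
We write $\P_{F_0,T,F_1}$ for the law \eqref{eq:model}, and $\P_{F_0,\infty}$ for the law of an i.i.d.\ stream from $F_0$. The alarm time $\tau$ is any stopping time of the natural filtration, and
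\[
p_t:=\P_{F_0,\infty}(\tau\ge t).
\]

Following \cite{SR25}, each candidate $t\in\N$ is given two processes with values in $[0,\infty)$.
\begin{itemize}
\item \textbf{Forward e-process.} For $n\ge t$, the variable $R^{(t)}_n$ is a function of $X_t,\dots,X_n$. It is required that $\E_{F_1}[R^{(t)}_\kappa]\le1$ for every $F_1\in\mathcal P_1$ and every forward stopping time $\kappa$, meaning that $\{\kappa=n\}\in\sigma(X_t,\dots,X_n)$ for all $n\ge t$.
\item \textbf{Backward e-process.} For $1\le n<t$, the variable $S^{(t)}_n$ is a function of $X_n,\dots,X_{t-1}$. It is required that $\E_{F_0}[S^{(t)}_\lambda]\le1$ for every $F_0\in\mathcal P_0$ and every backward stopping time $\lambda$, meaning that $\{\lambda=n\}\in\sigma(X_n,\dots,X_{t-1})$ for all $1\le n<t$.
\end{itemize}
A rule that never stops is recorded as $\kappa=\infty$ or $\lambda=0$, and we set $R^{(t)}_\infty=S^{(t)}_0=0$.

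\begin{remark}
These conventions add no hypothesis. If the bounds are assumed only for bounded rules that always stop, they extend to all rules: use $S^{(t)}_\lambda\le S^{(t)}_{\lambda\vee1}$ for $t\ge2$, and apply monotone convergence to $R^{(t)}_\kappa\ind(\kappa\le m)\le R^{(t)}_{\kappa\wedge m}$. Allowing infinite values would also change nothing, since at $t=T$ they occur with probability zero.
\end{remark}

For $t\le\tau<\infty$, let
\[
M_t=\max\Big\{\max_{t\le n\le\tau}R^{(t)}_n,\ \max_{1\le n<t}S^{(t)}_n\Big\},
\]
omitting the second maximum when $t=1$. If $t>\tau$ or $\tau=\infty$, let $M_t=-\infty$. Let $r_t\ge0$ be a random variable independent of the data, typically a simulation estimate of $p_t$. With $2/0=\infty$, the confidence set of \cite{SR25} is
\begin{equation}\label{eq:set}
\cC=\Big\{t\in\N:\ t\le\tau,\ M_t<\frac{2}{\alpha r_t}\Big\}.
\end{equation}

\section{A direct argument for nonparametric post-change}
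\label{sec:main}

The only error that counts in \eqref{eq:goal} is that $T$ is among the candidates and is discarded. To bound it, start at $T$, walk outward in both directions, and stop each e-process when it first reaches the threshold $2/(\alpha r_T)$. If $\kappa$ and $\lambda$ are the two stopping places, then on every outcome
\begin{equation}\label{eq:key}
\ind(\tau\ge T,\ T\notin\cC)\ \le\ \frac{\alpha r_T}{2}\Big(R^{(T)}_\kappa+S^{(T)}_\lambda\Big).
\end{equation}
The alarm time does not appear on the right, which explains why the detector may be arbitrary. The next theorem is the expectation of \eqref{eq:key}.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$, $T\in\N$, $F_0\in\mathcal P_0$ and $F_1\in\mathcal P_1$. For every stopping time $\tau$ and every data-independent $r_T\ge0$, the set \eqref{eq:set} satisfies
\begin{equation}\label{eq:error}
\P_{F_0,T,F_1}(\tau\ge T,\ T\notin\cC)\le\alpha\,\E[r_T].
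\end{equation}
In particular, if $p_T>0$ and $\E[r_T]\le p_T$, then $\P_{F_0,T,F_1}(T\in\cC\mid\tau\ge T)\ge1-\alpha$.
\end{theorem}

\subsection{Coverage with known pre-change distribution}

Take $\mathcal P_0=\{F_0\}$, and let $r_t$ be any data-independent unbiased estimator of $p_t$. The last sentence of Theorem~\ref{thm:main} is then exactly \cite[Theorem 2]{SR25}. For example, one may run the detector on $N$ independent streams simulated from $F_0$, record the alarm times $\tau_1,\dots,\tau_N$, and use $r_t=N^{-1}\sum_j\ind(\tau_j\ge t)$. Cutting these simulations off at $\tau$ does not alter $r_t$ for $t\le\tau$, so it does not alter $\cC$.

\subsection{Coverage with composite pre-change}

For unknown $F_0$, Saha and Ramdas assume that one member of $\mathcal P_0$ produces false alarms soonest.

\begin{assumption}\label{as:lfd}
Some $F_0^*\in\mathcal P_0$ satisfies $\P_{F_0^*,\infty}(\tau\ge t)\le\P_{F_0,\infty}(\tau\ge t)$ for all $F_0\in\mathcal P_0$ and $t\in\N$.
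\end{assumption}

Under Assumption~\ref{as:lfd}, an unbiased estimator $r_t$ of $\P_{F_0^*,\infty}(\tau\ge t)$ has $\E[r_T]\le p_T$ whichever $F_0$ is true. Thus Theorem~\ref{thm:main} also contains \cite[Theorem 4]{SR25}.

\begin{remark}
With $r_t\equiv1$, the event in \eqref{eq:error} is $\{M_T\ge2/\alpha\}$, so \eqref{eq:error} is the universal threshold of \cite[Theorem 1]{SR25}. Suppose in addition that $\P_{F_0,\infty}(\tau<\infty)\le\delta<1$. Then $\{\tau\ge T\}$ has probability $p_T\ge1-\delta$. Hence \eqref{eq:error} gives marginal coverage at least $1-\delta-\alpha$ and conditional coverage at least $1-\alpha/(1-\delta)$, as in \cite[Supplementary Section F]{SR25}.
\end{remark}

\section{The exact worst-case coverage}
\label{sec:sharp}

Theorem~\ref{thm:main} makes no use of the independence between the observations before and after $T$. Since $\{\tau\ge T\}$ and $\lambda$ depend only on the former, and $\kappa$ only on the latter, that independence turns the sum in \eqref{eq:key} into a product. The resulting bound is attained.

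\begin{theorem}\label{thm:sharp}
In the setting of Theorem~\ref{thm:main}, suppose that $p_T>0$ and $\mu:=\E[r_T]<\infty$. Then, with $x_+=\max\{x,0\}$,
\begin{equation}\label{eq:sharp}
\P_{F_0,T,F_1}(T\in\cC\mid\tau\ge T)\ \ge\ \Big(1-\frac{\alpha\mu}{2p_T}\Big)_+\Big(1-\frac{\alpha\mu}{2}\Big)_+ .
\end{equation}
For unbiased $r_T$ the right side is $(1-\alpha/2)(1-\alpha p_T/2)$. For every $\alpha\in(0,1)$, $T\ge2$ and $p\in(0,1]$, there are distributions, e-processes and a detector with $r_T=p_T=p$ for which equality holds.
\end{theorem}

At $\alpha=0.1$, for instance, the worst-case coverage is $0.9025$ when $p_T=1$ and tends to $0.95$ as $p_T\to0$. This slack can absorb some upward bias in $r_T$. In \cite{SR25}, the strictly positive estimator
\begin{equation}\label{eq:addone}
r_t=\frac{1+\sum_{j=1}^N\ind(\tau_j\ge t)}{N+1}
\end{equation}
is proposed with a guarantee as $N\to\infty$. A finite number of simulations, depending on $T$, is in fact enough.

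\begin{corollary}\label{cor:addone}
If $F_0$ is known and $r_t$ is given by \eqref{eq:addone}, then \eqref{eq:goal} holds for every $F_1\in\mathcal P_1$ and every $T$ with $Np_T\ge1$.
\end{corollary}

\section{Conclusion}
\label{sec:conc}

The validity of the universal confidence set of Saha and Ramdas follows from the single inequality \eqref{eq:key}. Its proof uses each hypothesis once: the two e-process bounds, the independence and mean of $r_T$, and the stopping property of $\tau$. The same two crossing times give the exact worst-case coverage. We have not revisited the size bounds or the adaptive parametric thresholds of \cite{SR25}, which are separate results.

\appendix
\newpage
\begin{center}
{\LARGE\bfseries Supplementary Material}
\end{center}

\section{Omitted proofs}

Throughout, $\P=\P_{F_0,T,F_1}$, $R=R^{(T)}$ and $S=S^{(T)}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
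Condition on $r_T$. This leaves the law of the data unchanged and makes $a=\alpha r_T/2$ a constant, so that
\[
\kappa=\min\{n\ge T: aR_n\ge1\},\qquad \lambda=\max\{1\le n<T: aS_n\ge1\}
\]
are a forward and a backward stopping time (with $\min\emptyset=\infty$ and $\max\emptyset=0$). If $\tau\ge T$ and $T\notin\cC$, one of these two sets is nonempty. Hence
\[
\ind(\tau\ge T,\ T\notin\cC)\le aR_\kappa+aS_\lambda .
\]
By the definition of an e-process, the right side has conditional mean at most $2a=\alpha r_T$, and averaging over $r_T$ gives \eqref{eq:error}. Finally, $\{\tau\ge T\}$ is determined by $X_1,\dots,X_{T-1}$, so $\P(\tau\ge T)=p_T$. Dividing \eqref{eq:error} by $p_T$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textbf{The lower bound.}
Write $p=p_T$, condition on $r_T$, and define $a,\kappa,\lambda$ as above. Since $\ind(\kappa<\infty)\le aR_\kappa$ and $\ind(\lambda>0)\le aS_\lambda$, each of these two events has conditional probability at most $a$. We have $T\in\cC$ on the intersection of $\{\tau\ge T,\lambda=0\}$ and $\{\kappa=\infty\}$. The first event is determined by $X_1,\dots,X_{T-1}$ and the second by $X_T,X_{T+1},\dots$, so they are independent given $r_T$. Therefore
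\[
\P(T\in\cC\mid r_T)\ge g(a),\qquad g(a):=(p-a)_+(1-a)_+ .
\]
On $[0,p]$ the function $g$ is a convex quadratic, which reaches zero at $p$ with slope $p-1\le0$. Beyond $p$ it vanishes. Thus $g$ is convex on $[0,\infty)$, and Jensen's inequality gives $\P(T\in\cC)\ge g(\alpha\mu/2)$. Since $T\in\cC$ implies $\tau\ge T$, dividing by $p$ proves \eqref{eq:sharp}.

\textbf{A case of equality.}
Given $\alpha$, $T\ge2$ and $p$, put $a=\alpha p/2$. Let $\mathcal P_0$ consist of the uniform law on $[0,1]$, and $\mathcal P_1$ of the uniform law on $[0,2]$. For each $t$, set
\[
R^{(t)}_n=a^{-1}\ind(X_t\le2a)\quad(n\ge t),\qquad
S^{(t)}_n=a^{-1}\ind(X_{t-1}\le a)\quad(1\le n<t).
\]
These processes are adapted, constant in $n$, and have mean one under $F_1$ and $F_0$ respectively, so they are e-processes. Let $\tau=T-1$ if $X_{T-1}>p$, and $\tau=T$ otherwise. Then $p_T=p$. With $r_t=p_t$, the threshold at $T$ is $1/a$, so $T\in\cC$ exactly when $a<X_{T-1}\le p$ and $X_T>2a$. The conditional coverage is
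\[
\frac{(p-a)(1-a)}{p}=\Big(1-\frac\alpha2\Big)\Big(1-\frac{\alpha p}{2}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:addone}]
Write $p=p_T$, so that $\mu=(1+Np)/(N+1)$. Since $(1-x)_+(1-y)_+\ge1-x-y$ for $x,y\ge0$, the right side of \eqref{eq:sharp} is at least $1-\alpha\mu(1+p)/(2p)$. This is at least $1-\alpha$, because
\[
2p-\mu(1+p)=\frac{(1-p)(Np-1)}{N+1}\ge0 .\qedhere
\]
\end{proof}

\end{document}
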